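# THE TERMINATION OF A GROWTH TRANSFORMATION

Claude

*Autonomous unpublished manuscript*

The growth transformation $T$ of Baum and Eagon is iterated in order to maximize a polynomial $P$ with positive coefficients on a product of simplices. We determine when this iteration stops. Either a single step reaches a global maximum from every interior starting point, or almost no orbit stops or converges superlinearly to an interior point. For row homogeneous $P$, the first case occurs precisely when $P$ is a constant times a product of powers of sums of disjoint sets of variables.

Without row homogeneity there are further examples, and we do not list them. We show instead that each is governed by a convex polytope. In each dimension these polytopes have only finitely many combinatorial types, and their two-dimensional faces are triangles or quadrilaterals. If every monomial of $P$ involves every row, the polytope is combinatorially a product of simplices. The same results hold for every finite statistical model with a rational maximum likelihood estimator, the last one provided the estimator has no pole on the closed simplex. The model need not be toric or nonsingular.

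## 1. Notation.

Let the indices of the variables $x_1,\dots,x_N$ be partitioned into rows $R$. For a vector $q$ and a set $S$ of indices, write $q_S=\sum_{j\in S}q_j$. The domain $D$ is given by $x_j>0$ for all $j$ and $x_R=1$ for all rows. Let

$$P=\sum_{a\in\mathscr A}e_ax^a,\qquad e_a>0,$$

be a polynomial in which every variable occurs. A constant term has no effect on the iteration, so we assume that there is none. We call $P$ *row homogeneous* if, for each row, $a_R$ has the same value $d_R$ for all $a\in\mathscr A$. This is assumed only where stated.

Let $V$ be the linear span of $\mathscr A$, let $K$ be the cone generated by $\mathscr A$, and let $K^\circ$ be its interior in $V$. Put

$$u_a(x)=\frac{e_ax^a}{P(x)},\qquad p(x)=\sum_a u_a(x)\,a,\qquad M(q)_j=\frac{q_j}{q_R}\quad(j\in R). \tag{1.1}$$

Then $p$ maps $D$ into $K^\circ$, and $M$ maps $K^\circ$ into $D$. Since $p_j=x_j(\partial P/\partial x_j)/P$, the growth transformation of [1] and [2] is

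$$T(x)=M(p(x)). \tag{1.2}$$

When $P$ is the likelihood of a hidden Markov model, this is the Baum–Welch step. For $y=T(x)$, the inequalities of Jensen and Pinsker give the growth property in the form

$$\log\frac{P(y)}{P(x)}\ \ge\ \sum_jp_j\log\frac{y_j}{x_j}\ \ge\ \frac12\sum_Rp_R\sum_{j\in R}(y_j-x_j)^2 . \tag{1.3}$$

Passman [9] proved that for row homogeneous $P$ the Jacobian of $T$ is diagonalizable. To first order at a fixed point, therefore, an error which is removed in finitely many steps is removed in one. In §2 we obtain a global form of this for arbitrary $P$. It leads to an identity, which is studied in §§3–5.

## 2. Critical points.

Let $\Xi=\{\xi:\xi_R=0\text{ for all }R\}$ be the tangent space of $D$, and fix $\theta\in D$. For $\xi,\eta\in\Xi$ put

$$\sigma_q(\xi)=\sum_j\frac{q_j\xi_j}{\theta_j},\qquad H_q(\xi,\eta)=\sum_Rq_R\sum_{j\in R}\frac{\xi_j\eta_j}{\theta_j}.$$

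For $q\in K^\circ$ the form $H_q$ is positive definite, and we regard it also as an isomorphism $\Xi\to\Xi^*$. Direct substitution gives

$$M(q)-\theta=H_q^{-1}\sigma_q . \tag{2.1}$$

The differential of $\log P$ at $\theta$ is $\sigma_{p(\theta)}$. Thus the fixed points of $T$ are the critical points of $P$ on $D$.

**LEMMA 1.** *Let $J$ be the Jacobian of $T$ at a fixed point $\theta$, and let $H=H_{p(\theta)}$. Then $\Xi=\ker J\oplus\operatorname{im}J$. Every $\sigma_q$ with $q\in V$ vanishes on $\ker J$, and $\operatorname{im}J=\{H^{-1}\sigma_q:q\in V\}$.*

*Proof.* Since $\sigma_{p(\theta)}=0$, the derivative of $p$ in the direction $\xi$ is $\sum_au_a\sigma_a(\xi)\,a$. Differentiating (2.1) therefore gives

$$H(J\xi,\eta)=\sum_au_a(\theta)\,\sigma_a(\xi)\,\sigma_a(\eta).$$

So $J$ is self-adjoint with respect to $H$, and its kernel is the common kernel of the $\sigma_a$. All the assertions follow.

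The displayed formula is the counterpart, at a fixed point, of [9, Theorem 6]. It is also an instance of the missing information formula of [4].

**THEOREM 2.** *Suppose that an orbit $T^kx$ converges to a point $\theta\in D$. Then there is $c>0$ with $|T^{k+1}x-\theta|\ge c\,|T^kx-\theta|$ for all large $k$. In particular, if $|T^kx-\theta|^{1/k}\to0$, then the orbit is eventually constant.*

*Proof.* The point $\theta$ is fixed. By (2.1), the vector $Tz-\theta$ lies in the subspace $\{H_{p(z)}^{-1}\sigma_q:q\in V\}$. As $z\to\theta$ this subspace tends to $\operatorname{im}J$, on which $J$ is injective. Hence $|J(Tz-\theta)|\ge2c\,|Tz-\theta|$ for some $c>0$ and all $z$ near $\theta$. Finally,

$$T^2z-\theta=J(Tz-\theta)+O(|Tz-\theta|^2),$$

and the result follows.

**THEOREM 3.** *For any $P$ as in §1, the following are equivalent.*

(i) *For a set of $x\in D$ of positive measure, $|T^kx-\theta|^{1/k}\to0$ for some $\theta=\theta(x)\in D$.*

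(ii) *For a set of $x\in D$ of positive measure, the orbit is eventually constant.*

(iii) *$T^2=T$.*

(iv) *$P$ is constant on $M(K^\circ)$.*

(v) *For every $x\in D$, the point $T(x)$ is a global maximum of $P$ on $\overline D$.*

*When these hold, $M(K^\circ)$ is the set of fixed points of $T$ in $D$.*

*Proof.* By Theorem 2, conditions (i) and (ii) describe the same set of points. Since $T(D)\subseteq M(K^\circ)$, inequality (1.3) shows that (iv) implies (v) and that (v) implies (iii). Clearly (iii) implies (ii).

Assume (ii). For some $k\ge1$, the analytic identity $T^{k+1}=T^k$ holds on a set of positive measure, and hence on $D$. Thus $T^k$ is a smooth retraction of $D$ onto the set $Y$ of fixed points of $T$. It follows that $Y$ is a connected submanifold. Its tangent space at any point is $\operatorname{im}J^k$, which equals $\operatorname{im}J$ by Lemma 1. Since $Y$ consists of critical points, $P$ is constant on $Y$.

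Fix $\theta\in Y$ and put $F_q(x)=\sum_jq_j\log x_j$. For $q=p(\theta)$ this function has a critical point on $D$ at $\theta$, with negative definite Hessian. By the implicit function theorem, for every $q\in V$ near $p(\theta)$ the restriction of $F_q$ to $Y$ has a critical point $\theta'$.

Now form $\sigma_q$ and $J$ at $\theta'$. The differential of $F_q$ there is $\sigma_q$. It vanishes on $\operatorname{im}J$ by the choice of $\theta'$, and on $\ker J$ by Lemma 1. So $\sigma_q=0$, and (2.1) gives $M(q)=\theta'\in Y$. Thus $T(M(q))=M(q)$ on an open subset of $K^\circ$, and by analyticity on all of $K^\circ$. This proves that $M(K^\circ)=Y$, and (iv) follows.

We say that $P$ *terminates* if it satisfies the conditions of Theorem 3.

## 3. Horn systems.

It is convenient to study condition (iv) abstractly. Let $V$ now be any finite-dimensional real vector space. Let $\mathscr A$ be a finite family of nonzero vectors which spans $V$ and generates a pointed cone $K$. A *Horn system* consists of these data, constants $c_a>0$, and a finite family $\mathscr L$ of nonzero linear forms with sum zero. We require that each form take integer values on $\mathscr A$ and not change sign on $K$, and that the functions

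$$w_a(q)=c_a\prod_{\ell\in\mathscr L}|\ell(q)|^{\ell(a)}\qquad\text{satisfy}\qquad\sum_aw_a(q)=1\quad\text{on }K^\circ. \tag{3.1}$$

Each $w_a$ is the restriction of a rational function homogeneous of degree zero. A form is called *positive* or *negative* according to its sign on $K^\circ$. The system is *regular* if every negative form is strictly negative on $\mathscr A$. It is *radial* if

$$\sum_aw_a(q)\,a=s(q)\,q,\qquad s(q)>0,\qquad\text{for }q\in K^\circ. \tag{3.2}$$

A terminating polynomial gives a Horn system. The forms are the $q_j$ and the $-q_R$, and $w_a(q)=u_a(M(q))$. This system is regular exactly when every monomial involves every row.

Replacing each class of proportional forms by its sum, or deleting the class if the sum is zero, changes only the constants $c_a$. The result is called the *reduced* system.

**LEMMA 4.** *In a reduced Horn system, no form is strictly positive on all of $\mathscr A$.*

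*Proof.* If $\dim V=1$, there are no forms. Otherwise, given such a form $\ell$, all the rational functions $w_a$ would vanish at a generic point of the hyperplane $\ell=0$. This contradicts (3.1).

**LEMMA 5.** *Consider a radial Horn system. Let $E$ be a nonzero face of $K$, let $L$ be the family of forms vanishing on $E$, and let $b$ be their sum.*

(i) *The $w_a$ extend continuously to $K\setminus\{0\}$. On the relative interior of $E$, we have $w_a>0$ if and only if $a\in E$. The vectors in $E$ and the forms outside $L$ give a radial Horn system on $\operatorname{span}E$.*

(ii) *We have $b(a)\ge1$ for $a\notin E$. There are constants $c_a'>0$ such that, for $q\in K^\circ$,*

$$q\equiv\sum_{b(a)=1}c_a'\prod_{\ell\in L}|\ell(q)|^{\ell(a)}\,a\pmod{\operatorname{span}E}. \tag{3.3}$$

(iii) *If the system is regular, then for each $\ell\in L$ there is $a\in\mathscr A$ at which $\ell$ is $1$ and the other members of $L$ are $0$. In particular, $L$ is linearly independent.*

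(iv) *If the system is reduced and $\dim V\ge2$, then its positive forms are precisely one defining form for each facet of $K$.*

*Proof.* Let $z$ be in the relative interior of $E$. The forms vanishing at $z$ are those of $L$. For $a\in E$ they have exponent zero in $w_a$, so $w_a$ is continuous and positive at $z$.

Let $q\to z$ in $K^\circ$. Since $K$ is pointed, $s(q)$ stays between two positive bounds. Apply to (3.2) a linear function which is zero on $E$ and positive on $K\setminus E$. We find that $w_a(q)\to0$ for $a\notin E$. Identities (3.1) and (3.2) pass to the limit, and (i) follows.

For $q\in K^\circ$ and $\varepsilon\downarrow0$ we have

$$w_a(z+\varepsilon q)=\varepsilon^{b(a)}c_a\prod_{\ell\in L}|\ell(q)|^{\ell(a)}\prod_{\ell\notin L}|\ell(z)|^{\ell(a)}\,(1+O(\varepsilon)).$$

By (i), the integer $b(a)$ is positive for $a\notin E$. Reduce (3.2) at $z+\varepsilon q$ modulo $\operatorname{span}E$, divide by $\varepsilon$, and let $\varepsilon\to0$. Since $s(z+\varepsilon q)\to s(z)>0$, we obtain (3.3).

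In a regular system, $L$ contains only positive forms. So if $b(a)=1$, exactly one member of $L$ is $1$ at $a$ and the others are $0$. Applying $\ell\in L$ to (3.3) shows that $\ell$ is this member for some $a$. This proves (iii).

Now let the system be reduced. If $E$ is a facet, (ii) shows that $L$ consists of a single positive form. Conversely, let $\ell$ be positive. By Lemma 4, the face $E=K\cap\{\ell=0\}$ is nonzero. Regard (3.3) for this face as an identity of rational functions. Every term on the right vanishes at a generic point of $\ell=0$. Hence this hyperplane lies in $\operatorname{span}E$, and $E$ is a facet. The lemma is proved.

The next lemma reduces an arbitrary system to radial ones. It is closely related to the structure theorem of Furukawa and Ito [6] for toric varieties with dual defect. We give a direct proof.

**LEMMA 6.** *The forms of any Horn system can be partitioned into families $\mathscr L_1,\dots,\mathscr L_m$, each with sum zero, having the following property. Let $\pi_i:V\to V_i$ be the quotient by the common kernel of $\mathscr L_i$, and let $K_i=\pi_iK$. For arbitrary points $q^i\in K_i^\circ$, put*

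$$w_a(q^1,\dots,q^m)=c_a\prod_i\prod_{\ell\in\mathscr L_i}|\ell(q^i)|^{\ell(a)}. \tag{3.4}$$

*Then $\sum_aw_a=1$, and $\sum_aw_a\,\pi_ia$ is a positive multiple of $q^i$ for each $i$.*

*Proof.* The function $G=\sum\ell\log|\ell|$ has Hessian

$$Q_q(\xi,\eta)=\sum_\ell\frac{\ell(\xi)\ell(\eta)}{\ell(q)}.$$

Its kernel $\Lambda$ contains $q$. Partition the forms according to the restriction of $\ell/\ell(q)$ to $\Lambda$, and call the distinct restrictions $\lambda_1,\dots,\lambda_m$. Let $U_i$ be the span of $\mathscr L_i$, and let $U_i^q=\{f\in U_i:f(q)=0\}$. Then

$$f(z)=\lambda_i(z)f(q)\qquad\text{for }f\in U_i,\ z\in\Lambda. \tag{3.5}$$

The rank of $Q_q$, the partition, and $\dim\sum U_i^q$ take finitely many values, on semialgebraic sets. We work on an open subset of $K^\circ$ where all three are constant.

Let $X,Y$ be vector fields in $\ker Q$, and let $Z$ be a constant vector. Differentiating $Q(X,Y)=0$ along $Z$ gives $G'''(X,Y,Z)=0$. Differentiating $Q(Y,Z)=0$ along $X$ then gives $\partial_XY\in\ker Q$. So the kernel is parallel along itself, and $\ker Q_z=\Lambda$ for $z\in\Lambda$ near $q$. For such $z$,

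$$0=Q_z(q,\cdot)=\sum_i\frac1{\lambda_i(z)}\sum_{\ell\in\mathscr L_i}\ell .$$

The $\lambda_i$ are distinct and equal $1$ at $q$, so no two are proportional. Their reciprocals are therefore linearly independent, and each $\mathscr L_i$ has sum zero. Together with (3.5), this shows that $\Lambda$ is the common kernel of the $U_i^q$.

We claim that the spaces $U_i^q$ are independent. By constancy of dimension, a relation $\sum f_i=0$ with $f_i\in U_i^q$ extends smoothly to nearby $q$. Differentiating in a direction $\eta$, we obtain $\dot f_i\in U_i$ with $\sum\dot f_i=0$ and $\dot f_i(q)=-f_i(\eta)$. Evaluate at $z\in\Lambda$ and use (3.5). Since $\eta$ is arbitrary, we obtain the new relation $\sum\lambda_i(z)f_i=0$. Repeating the argument gives $\sum\lambda_i(z)^kf_i=0$ for all $k\ge0$. Choose $z$ with the $\lambda_i(z)$ distinct. The Vandermonde determinant then shows that every $f_i$ is zero.

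Dually, the map

$$V/\Lambda\longrightarrow\bigoplus_iV_i/\mathbf R\,\pi_iq \tag{3.6}$$

is an isomorphism. Hence the rays of the $\pi_iq$ can be varied independently. Since (3.4) has degree zero in each $q^i$, the identity $\sum w_a=1$ holds on an open subset of $\prod K_i^\circ$, and therefore everywhere.

Let $Q^i$ be the part of $Q$ belonging to $\mathscr L_i$, regarded as a form on $V_i$. By (3.6), a vector in its kernel has a lift whose other projections are multiples of the corresponding projections of $q$. This lift lies in $\Lambda$. So the kernel of $Q^i$ at $\pi_iq$ is $\mathbf R\,\pi_iq$.

Differentiating $\sum w_a=1$ with respect to $q^i$ shows that $\sum w_a\pi_ia$ lies in the kernel of $Q^i$. It is thus proportional to $q^i$ on an open set, and hence everywhere. Both vectors lie in the interior of the pointed cone $K_i$, so the factor is positive. This completes the proof.

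## 4. Row homogeneous polynomials.

**THEOREM 7.** *A row homogeneous polynomial $P$ terminates if and only if*

$$P=c\prod_S\Big(\sum_{j\in S}x_j\Big)^{d_S}, \tag{4.1}$$

*where $c>0$, the $d_S$ are positive integers, and the sets $S$ form a partition of the indices which refines the partition into rows.*

*Proof.* For (4.1) we have $T(x)_j=d_Sx_j/(d_Rx_S)$ when $j\in S\subseteq R$. Thus $T^2=T$.

Conversely, let $P$ terminate. Its Horn system is regular. On $V$ all the row sums are proportional, so $M(q)$ determines the ray of $q$. By Theorem 3, $M(p(M(q)))=M(q)$. Hence the system is also radial.

Let $\Delta$ be the convex hull of $\mathscr A$. Consider an edge of $\Delta$ and the two-dimensional system which Lemma 5(i) attaches to it. By Lemma 5(iii), applied to this system, at most one coordinate vanishes at a given end of the edge without vanishing on the whole edge.

A coordinate which is positive at both ends must be constant on the edge. For otherwise it is not proportional there to the row sums, so its proportionality class contains only positive forms. The sum of this class would contradict Lemma 4.

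Thus at most two coordinates vary along the edge. Since the row sums are constant, the edge is parallel to the difference of the $j$th and $k$th unit vectors, for some $j,k$ in one row. Join $j$ and $k$ whenever this happens, and let the sets $S$ be the connected components of the resulting graph on all the indices. The edge directions span the directions of the affine hull of $\Delta$. That hull is therefore defined by equations $q_S=d_S$, and $P$ is homogeneous of degree $d_S$ in the variables of each $S$.

Now $M(K^\circ)$ is a relatively open subset of the affine space $x_S=d_S/d_R$, and $P$ is constant on it. The quotient $P/\prod x_S^{d_S}$ has degree zero in each set of variables. It is therefore constant on an open subset of $\mathbf R^N$, and (4.1) follows.

Let $\Delta\subset\mathbf R^r$ be a lattice polytope of dimension $r$, and let $h_1,\dots,h_N$ be the lattice distances to its facets. By [3, Theorem 4.4], $\Delta$ has *strict linear precision* if and only if $\sum h_j$ is constant and there are weights $e_m>0$, indexed by the lattice points of $\Delta$, for which $\sum_me_m\prod_jh_j^{h_j(m)}$ is constant.

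**COROLLARY 8.** *A lattice polytope with strict linear precision is lattice equivalent to a product of dilated standard simplices.*

*Proof.* The polynomial $P=\sum_me_m\prod_jx_j^{h_j(m)}$, taken with a single row, is homogeneous and satisfies Theorem 3(iv). So it has the form (4.1). The injective affine map $m\mapsto(h_j(m))$ therefore carries $\Delta$ onto the product of the simplices $\{q_j\ge0,\ q_S=d_S\}$. The exponents of (4.1) affinely generate all integer points in their affine hull, so this map also identifies the two lattices.

This is Conjecture 4.8 of Clarke and Cox [3]. Winter and Baumbach [11] have recently shown that a polytope with polynomial barycentric coordinates is affinely a product of simplices. The affine shape of $\Delta$ in the two results above can also be deduced from their theorem. The argument given here determines the lattice and the coefficients as well.

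## 5. Polytopes.

We now drop all homogeneity assumptions. The denominators in (3.1) then vary, and can cancel the forms which Lemma 4 would otherwise exclude. We show that there are too few denominators for this to happen often.

**LEMMA 9.** *In a radial Horn system with $\dim V=r+1\ge2$, the cone $K$ has at most $2^{r+1}-2$ facets. If $r=2$, it has at most four.*

*Proof.* The case $r=1$ is trivial, so let $r\ge2$ and reduce the system. By Lemma 5(iv), the positive forms are the facet forms $h_1,\dots,h_f$. Write the negative forms as $-\gamma$, so that

$$\sum\gamma=\sum_ih_i . \tag{5.1}$$

The $h_i$ generate the extreme rays of the dual cone, so any three of them are linearly independent. Call $\{i,j\}$ a *diagonal* if the two facets do not meet in a face of codimension two. Say that $\gamma$ *lies on* this diagonal if $\gamma\in\operatorname{span}(h_i,h_j)$. We claim that

$$\sum_{\gamma\text{ on }\{i,j\}}\gamma=\alpha h_i+\beta h_j\qquad\text{with }\alpha,\beta\ge1 . \tag{5.2}$$

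Indeed, restrict the system to the facet $h_i=0$. The forms which become proportional to $h_j$ have sum $(1-\beta)h_j$. Since $h_j$ does not define a facet of this smaller cone, Lemma 5(iv) gives $\beta\ge1$. By symmetry, $\alpha\ge1$.

Let $\nu_i$ be the number of diagonals containing $i$, and let $k(\gamma)$ be the number on which $\gamma$ lies. Two diagonals through $\gamma$ cannot share an index, since three facet forms would then be dependent. So $k(\gamma)\le\lfloor f/2\rfloor$. Summing (5.2) and using (5.1), we obtain on $K^\circ$

$$\sum_i\nu_ih_i\ \le\ \sum k(\gamma)\,\gamma\ \le\ \lfloor f/2\rfloor\sum_ih_i . \tag{5.3}$$

Hence $\nu_i\le f/2$ for some $i$. The corresponding facet has $f-1-\nu_i\ge f/2-1$ facets of its own. By induction $f/2-1\le2^r-2$, which is the first assertion.

Now let $r=2$, and number the $h_i$ cyclically. They are the vertices of the dual polygon, and the $\gamma$ are points of that polygon. Here $\nu_i=f-3$, so (5.3) gives $f\le6$. If $f$ is $5$ or $6$, equality holds throughout (5.3).

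If $f=6$, every $\gamma$ lies on three diagonals. These must be the three which join opposite vertices. The remaining diagonals then violate (5.2).

Suppose that $f=5$. Then every $\gamma$ is a crossing point of two diagonals, and $\alpha=\beta=1$ in (5.2). The crossing points are interior to the dual pentagon, so the system is regular. Read indices modulo $5$. Let $\gamma_i$ be the form at the crossing of $\{i+1,i+3\}$ and $\{i+2,i+4\}$, or zero if there is none. Then (5.2) reads $\gamma_{i-1}+\gamma_i=h_{i+1}+h_{i+3}$. The unique solution of these five equations is

$$\gamma_i=h_{i-1}+h_{i+1}-h_i . \tag{5.4}$$

The $h_i$ are integral on $\mathscr A$, so they generate a lattice $\Gamma$ of rank three. Let $[i,j,k]$ be the determinant of $h_i,h_j,h_k$ in $\Gamma$, oriented so that cyclically ordered triples are positive. Consider the positive integers

$$A_i=[i-1,i,i+1],\qquad B_i=[i,i+1,i+3].$$

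Since $\gamma_i\in\operatorname{span}(h_{i+1},h_{i+3})$, equation (5.4) gives $B_i=[i-1,i+1,i+3]=B_{i+3}$. So the $B_i$ have a common value $B$. The Plücker relation

$$[1,2,4][1,3,5]=[1,2,3][1,4,5]+[1,2,5][1,3,4]$$

and its cyclic shifts become

$$A_{i-1}A_{i+1}=B\,(B-A_i). \tag{5.5}$$

Thus $B>A_i\ge1$, and $B$ has a prime divisor $\rho$.

By Lemma 5(iii), $h_i$ and $h_{i+1}$ are independent in $\Gamma/\rho\Gamma$. The five forms span this space, so one of $A_i$, $A_{i+1}$, $B$ is prime to $\rho$. Hence $\rho$ divides no two consecutive $A_i$, and at least three of the $A_i$ are prime to $\rho$. Two of these three are not consecutive, which contradicts (5.5). The lemma is proved.

We shall use a theorem of Wiemeler [10] (see also [12]): a simple polytope whose two-dimensional faces are all triangles or quadrilaterals is combinatorially a product of simplices.

**THEOREM 10.** *For any Horn system, let $\mathscr M=w(K^\circ)$, a subset of the probability simplex on $\mathscr A$, and let $r=\dim\mathscr M$. There are a convex polytope $\Pi$ of dimension $r$ and a continuous surjection $w:\Pi\to\overline{\mathscr M}$ with the following properties.*

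(i) *The interior of $\Pi$ is mapped homeomorphically onto $\mathscr M$, by a rational map with a rational inverse. The set of vanishing coordinates $w_a$ is constant on the relative interior of each face.*

(ii) *The polytope $\Pi$ has at most $2^{r+1}-2$ facets, and each of its two-dimensional faces is a triangle or a quadrilateral.*

(iii) *If the system is regular, then $w$ is a homeomorphism, different faces have different sets of vanishing coordinates, and $\Pi$ is combinatorially a product of simplices.*

*Proof.* Apply Lemma 6. Let $\Pi_i$ be a bounded cross-section of $K_i$, put $\Pi=\prod\Pi_i$, and define $w$ on the interior by (3.4). The relations

$$\sum_aw_a\,\pi_ia\in\mathbf R_{>0}\,q^i \tag{5.6}$$

give a rational inverse. They also show that each value of (3.4) is the value of (3.1) at $q=\sum w_aa$. So the image of the interior is $\mathscr M$.

Fix all the points except $q^i$. Discard the terms with $\pi_ia=0$, which are then constant, and rescale the others to have sum $1$. This gives a radial system on $V_i$. By Lemma 5(i), the $i$th factor of (3.4) extends continuously to $\Pi_i$. On the relative interior of a face it is positive exactly when $\pi_ia$ lies in the cone over that face. This proves (i).

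A two-dimensional face of $\Pi$ is a face of one factor or a product of two edges. The numbers of facets of the factors add. So (ii) follows from Lemmas 5(i) and 9.

Suppose that the system is regular. Each $\mathscr L_i$ contains a negative form, so $\pi_ia\ne0$ for all $a$. The left side of (5.6) then stays away from zero, and (5.6) holds on all of $\Pi$. Hence $w$ is injective. Moreover, the smallest face of $K_i$ containing $q^i$ is the smallest one containing all $\pi_ia$ with $w_a>0$. So the vanishing coordinates determine the face.

Finally, each facet of $K_i$ is defined by a form of the system, by Lemma 5(ii). The forms vanishing on an extreme ray are independent, by Lemma 5(iii). So $\Pi$ is simple, and Wiemeler's theorem completes the proof.

In particular, only finitely many combinatorial types of $\Pi$ occur in each dimension. We do not claim that the bound in (ii) is sharp. In the regular case, (iii) gives the sharp bound $2r$.

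**COROLLARY 11.** *Suppose that $P$ terminates and that every monomial involves every row. Then the set of maxima of $P$ on $\overline D$ is homeomorphic to a product of simplices. The open faces correspond to the patterns of vanishing coordinates which occur among the maxima.*

*Proof.* Let $Y=M(K^\circ)$. The map $x\mapsto(u_a(x))$ takes $Y$ onto $\mathscr M$, with inverse $w\mapsto M(\sum w_aa)$. Since $a_R\ge1$ for all $a$ and $R$, both maps extend continuously to the closures. The vanishing coordinates on either side determine those on the other. So Theorem 10(iii) describes $\overline Y$.

If $x\in\overline D$ is any maximum, then $T$ extends continuously to $x$, and $T(x)\in\overline Y$. Passing to the limit in (1.3) gives $T(x)=x$. Thus $\overline Y$ is the whole set of maxima.

A finite statistical model is a subset $\mathscr M$ of an open probability simplex. Suppose that its maximum likelihood estimator is a rational function of the vector $q$ of observed counts. By the theorem of Huh [8], in the form given by Duarte, Marigliano and Sturmfels [5, Theorem 1], the estimator has the form (3.1). Here $\mathscr A$ is the standard basis, the forms are integral, pairwise nonproportional, of constant sign and with sum zero, and $\mathscr M=w(K^\circ)$.

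**COROLLARY 12.** *Conclusions* (i) *and* (ii) *of Theorem 10 hold for every finite statistical model with a rational maximum likelihood estimator. Conclusion* (iii) *holds if the denominators of the estimator, in lowest terms, have no zero on the closed simplex.*

*Proof.* The estimator is a reduced Horn system. Each negative form occurs in some denominator, so the last hypothesis says that the system is regular.

For two-dimensional toric models, the restriction to triangles and quadrilaterals is contained in the classification of Graf von Bothmer, Ranestad and Sottile [7].

## 6. Examples.

We show that the hypotheses above cannot be omitted.

For $P=x_1^2+x_2^2$ with one row, $T$ squares the ratio $x_1/x_2$. Almost every orbit converges superlinearly, but to the boundary. So the limits in Theorems 2 and 3 must lie in $D$.

Next take one row and

$$P=x_1+3x_2+2x_1(4x_1x_2)^{12}.$$

Then $T(x)=(\tfrac12,\tfrac12)$ exactly when $x_1-3x_2+2x_1(4x_1x_2)^{12}=0$. This expression is zero at $x_1=\tfrac12$, negative at $x_1=\tfrac23$, and positive at $x_1=1$. So the fixed point $(\tfrac12,\tfrac12)$ has a second preimage. Also, $T$ extends continuously to $\overline D$ and fixes both endpoints, so it maps $D$ onto itself. Hence for every $k\ge1$ some orbit stops after exactly $k$ steps. Thus the assumption of positive measure in Theorem 3 is needed.

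Now take the rows $\{1,2\}$ and $\{3,4\}$, and let

$$P=8x_1^3x_2x_3^2+8x_2^2x_3x_4^3+9x_1x_2x_3x_4+8(x_1x_2x_3x_4)^2 .$$

The four terms come from the discriminant of a cubic; compare [5]. The space $V$ is given by $q_1+q_2=2q_3$ and $q_3+q_4=2q_2$. So $M(K^\circ)$ lies on the hyperbola $x_2x_3=\tfrac14$. There, with $z=x_2+x_3$, we have

$$P=\Big(\frac{7z}2-\frac{11}4-\frac{z^2}2\Big)+\frac94\Big(\frac54-z\Big)+\frac12\Big(\frac54-z\Big)^2=\frac{27}{32}.$$

Thus $P$ terminates, although its set of maxima is not affine.

Add a third row $\{5,6\}$, and multiply each term of degree $d$ by $(x_5+x_6)^{9-d}$. The new transformation acts as before on the first two rows and fixes the third. So Theorem 7 can fail for a homogeneous polynomial which is not row homogeneous.

With the same three rows, let

$$P=(x_1x_3+x_2x_5)(x_1x_4+x_2x_6).$$

On $D$ the two factors have sum $1$, and on $M(K^\circ)$ both equal $\tfrac12$. So $P$ terminates. Its set of maxima is a surface which meets each of the six sides of the cube $\overline D$ in an arc. Thus Corollary 11 requires that every monomial involve every row.

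Finally, take the six variables $x_{ij}$ with $1\le i,j\le3$ and $i\ne j$, where $i$ indicates the row. Let

$$P=x_{12}x_{21}+x_{13}x_{31}+x_{23}x_{32}+x_{12}x_{23}x_{31}+x_{13}x_{32}x_{21}.$$

If $X$ is the matrix $(x_{ij})$ with zero diagonal, then $P=1-\det(I-X)$, which is $1$ on $D$. The Horn system is radial, because $X$ has a unique stationary distribution. The five exponent vectors satisfy a single relation, namely that the first three have the same sum as the last two. Hence $\Pi$ is a bipyramid over a triangle, which is not simple. Thus conclusion (iii) of Theorem 10 can fail without regularity.
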